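\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\FT}{\mathcal{FT}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
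\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Generic convergence of the Dirac--Frenkel variational principle for smooth nonlinear equations in tensor Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Falc\'o, Hackbusch and Nouy formulated the Dirac--Frenkel variational principle for tree-based formats in tensor Banach spaces. We study whether the resulting reduced models converge as the ranks grow. We work under two hypotheses on the space, which hold for $L^p$ and $W^{k,p}$ on a cube ($1\le p<\infty$), and for every uniform crossnorm when one factor is isomorphic to its square. For every $\mathcal C^\infty$ vector field and all initial values outside a meagre set, we prove convergence on each compact interval of existence. For a dense set of initial values the approximation is quasi-optimal on a short interval, with a constant and an interval that do not depend on the ranks. For Schr\"odinger equations on the torus with a polynomial nonlinearity, an explicit and arbitrarily small perturbation of any smooth datum gives such a bound, for all large ranks, on any prescribed compact interval of existence. Nothing is assumed about singular values or about the distance from the vector field to the tangent spaces. An example shows that convergence can fail even if the minimal subspaces of the solution are dense at all times.
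\end{abstract}

\noindent\emph{2020 AMS Subject Classifications:} 15A69, 46B28, 34G20, 65L70, 35Q55.

\noindent\emph{Key words:} Tensor Banach spaces, Tree-based tensors, Dirac--Frenkel principle, Dynamical low-rank approximation, Convergence.

\section{Introduction}

Low-rank tensor formats make it possible to compute with functions of many variables, and one of their main uses is the reduction of evolution equations, see the monographs \cite{Hackbusch,Lubich} and the survey \cite{Bachmayr}. The standard reduction is the Dirac--Frenkel variational principle. In quantum dynamics it gives the multi-configuration time-dependent Hartree (MCTDH) method and its multilayer version. In numerical analysis it is known as dynamical low-rank approximation.

Let $D=\{1,\ldots,d\}$, let $\bV_D=V_1\otimes\cdots\otimes V_d$ be an algebraic tensor space, and let $X$ be its completion for some norm. Given a dimension partition tree, Falc\'o, Hackbusch and Nouy \cite{FHN2} describe the set $\FT_\rr$ of tensors with tree-based rank $\rr$ as an intersection of the Tucker manifolds studied in \cite{FHN}. To a differential equation
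\begin{equation}\label{ode}
\dot\bu(t)=\bF(t,\bu(t)),\qquad \bu(0)=\bu_0,
\end{equation}
in $X$ they associate a curve $\bv$ in $\FT_\rr$ whose velocity satisfies
\begin{equation}\label{DF}
\|\dot\bv(t)-\bF(t,\bv(t))\|=\dist\big(\bF(t,\bv(t)),\bZ(\bv(t))\big),
\end{equation}
where $\bZ(\bv)$ is the tangent space. The curve is meant to approximate $\bu$, but whether it does is not addressed there. Since $\bV_D$ is dense in $X$, one would like to have $\bv\to\bu$ when the ranks grow and $\bv(0)\to\bu_0$. In contrast with a Galerkin method, the subspaces are here selected by the dynamics, and the curvature of $\FT_\rr$ at $\bv$ becomes unbounded as the ranks grow.

The published error bounds concern Hilbert spaces and are of two kinds. The quasi-optimality estimates of Koch and Lubich \cite{KL}, extended to hierarchical formats in \cite{LRSV}, contain a factor $\exp(ct/\sigma)$, where $\sigma$ is the smallest retained singular value. They are therefore uniform only on intervals that shrink as the ranks grow. Conte and Lubich \cite{CL} bound the MCTDH error for the linear Schr\"odinger equation in terms of lower bounds on singular values and of a best approximation error in a stronger norm, and obtain convergence under conditions on these quantities. The estimates of the second kind \cite{KLW,CLW} are free of singular values, but assume that the right-hand side of \eqref{DF} is small. This assumption can fail, which is one motivation for the rank-adaptive methods of \cite{BDS,DSZ}. The convergence theorem of \cite{BEU} is about spatial discretisation at fixed rank.

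We prove convergence theorems for nonlinear equations that use neither kind of assumption.
\begin{enumerate}
\item[(i)] Let $X$ satisfy hypotheses (H1) and (H2) below, as the usual Lebesgue and Sobolev spaces do, and let $\bF$ be any $\mathcal C^\infty$ vector field on $X$. For $\bu_0$ outside a meagre set, solutions of \eqref{DF} converge to $\bu$ on every compact interval of existence as soon as $\bv(0)\to\bu_0$. For a dense set of $\bu_0$ they are quasi-optimal on a short interval, uniformly in the ranks (Theorem~\ref{main}). Both statements cover approximate solutions of \eqref{DF} as well.
\item[(ii)] For Schr\"odinger equations on $\mathbb T^d$ with a polynomial nonlinearity and smooth coefficients, convergence holds outside a meagre subset of $H^m$, for integers $m>d/2$. Moreover, adding an explicit small function to any smooth datum makes the approximation quasi-optimal, uniformly for all large ranks, on a prescribed compact interval of existence (Theorem~\ref{nls}).
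\end{enumerate}
The generic statements give no rate, and the constants in the quasi-optimality statements depend on the initial value. Example~\ref{hotel} shows that the exceptional set in (i) cannot be removed by asking that the solution have full rank.

The starting point is the role of Laplacian-like maps in \cite{FHN2}. Such a map sends every tensor to a tangent vector, whatever its rank. Hence, if the \emph{exact} solution satisfies $\dot\bu(t)=M(t)\bu(t)$ with $M(t)$ bounded and Laplacian-like, the error obeys a Gronwall inequality that does not involve the curvature. This looks like a strong restriction on $\bF$. We show that, for every smooth $\bF$, it holds for a short time on a dense set of trajectories, with $M(t)$ acting on a single factor. The initial value is found by a fixed point argument, so that it contains an encoded copy of its own future velocities. Baire's theorem then removes the restriction to short times for the convergence statement.

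The paper is organised as follows. Section~\ref{sec:prelim} contains the hypotheses and the facts we need about tangent spaces. In Section~\ref{sec:curves} we define Dirac--Frenkel curves and prove the basic error estimate. Section~\ref{sec:self} is devoted to the fixed point construction. In Section~\ref{sec:conv} we prove the two main theorems.

\section{Preliminary results}\label{sec:prelim}

Let $d\ge2$ and let $V_1,\ldots,V_d$ be non-zero Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$. Let $\|\cdot\|$ be a norm on $\bV_D$ for which the tensor product map is continuous, and let $X$ be the completion. For $j\in D$, denote by $\cA_j$ the set of all $M\in\mathcal L(V_j,V_j)$ such that $M\otimes\mathbf{id}_{[j]}$ is bounded on $\bV_D$, where $\mathbf{id}_{[j]}$ is the identity of the other factors. With the larger of the two operator norms, $\cA_j$ is a unital Banach algebra. For $M\in\cA_j$ and $\bx\in X$ we write $M\bx$ instead of $(M\otimes\mathbf{id}_{[j]})\bx$. We use two hypotheses.
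\begin{enumerate}
\item[(H1)] For each $j\in D$ there is a subspace $\Phi_j\subset V_j^*$ that separates the points of $V_j$ and such that the rank-one maps $w\,\varphi(\cdot)$, with $w\in V_j$ and $\varphi\in\Phi_j$, belong to $\cA_j$.
\item[(H2)] There are $A_0,A_1,B_0,B_1\in\cA_d$ with $B_iA_j=\delta_{ij}\,\id$.
\end{enumerate}
The relations in (H2) are those of two isometries with orthogonal ranges, familiar from \cite{Cuntz}. They force $\dim V_d=\infty$. Any factor may play the role of $V_d$.

\begin{example}\label{spaces}\rm
(a) For a uniform crossnorm (see \cite{Hackbusch}) we have $\cA_j=\mathcal L(V_j,V_j)$. Then (H1) holds, and (H2) holds if $V_d$ is isomorphic to $V_d\oplus V_d$. This covers $L^p((0,1)^d)$, $L^p(\mathbb R^d)$ and $\ell^p(\mathbb Z^d)$ for $1\le p<\infty$, the space $C([0,1]^d)$, and Hilbert tensor products with $\dim V_d=\infty$.

(b) Let $V_j=W^{k,p}(0,1)$ and $X=W^{k,p}((0,1)^d)$ with $1\le p<\infty$. By Fubini's theorem, $\cA_j$ contains every map that is bounded on $W^{l,p}(0,1)$ for all $0\le l\le k$. Hence (H1) holds, with $\Phi_j$ given by integration against bounded functions. Let $\mathcal E$ be an extension operator, bounded for all these norms, whose values are supported in $(-\frac12,\frac32)$. Then (H2) holds with
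$$
(A_if)(x)=(\mathcal Ef)(5x-2i-1),\qquad (B_if)(x)=f\big((x+2i+1)/5\big).
$$
\end{example}

For $\emptyset\ne\alpha\subsetneq D$ put $\bV_\alpha=\bigotimes_{j\in\alpha}V_j$ and $\alpha^c=D\setminus\alpha$. The minimal subspace $U_\alpha^{\min}(\bv)$ of $\bv\in\bV_D$ is the smallest subspace $U\subset\bV_\alpha$ with $\bv\in U\otimes\bV_{\alpha^c}$. It has the same finite dimension as $U_{\alpha^c}^{\min}(\bv)$, and
\begin{equation}\label{nested}
U_\alpha^{\min}(\bv)\subset U_\beta^{\min}(\bv)\otimes\bV_{\alpha\setminus\beta}\qquad\text{for }\emptyset\ne\beta\subsetneq\alpha,
\end{equation}
see \cite{FHN3}. A dimension partition tree $T_D$ has root $D$, its leaves are the singletons, and the sons of any other vertex form a non-trivial partition of it. Put $T_D^*=T_D\setminus\{D\}$. For $\rr=(r_\alpha)_{\alpha\in T_D^*}$, the sets $\FT_\rr$ and $\FT_{\le\rr}$ consist of the tensors with $\dim U_\alpha^{\min}(\bv)=r_\alpha$, respectively $\le r_\alpha$, for all $\alpha\in T_D^*$. Every $M\in\cA_j$ maps $\FT_{\le\rr}$ into itself.

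\begin{remark}\label{closed}\rm
The set $\FT_{\le\rr}$ is closed in the spaces of Example~\ref{spaces}. Indeed, it is complete for the injective norm, because ranks are lower semicontinuous. On differences of its elements the injective and projective norms are equivalent, as one sees with Auerbach bases of the minimal subspaces. This settles (a). Case (b) follows from the case of $L^p$, because the minimal subspaces of a function are spanned by its partial integrals.
\end{remark}

In \cite{FHN2} the tangent space of $\FT_\rr$, as a subspace of $X$, is expressed as the intersection of the tangent spaces of the Tucker manifolds of the different levels. We take this intersection, written vertex by vertex, as a definition:
$$
\bZ_0(\bv):=\bigcap_{\alpha\in T_D^*}\Big(U_\alpha^{\min}(\bv)\otimes\bV_{\alpha^c}+\bV_\alpha\otimes U_{\alpha^c}^{\min}(\bv)\Big),
$$
and $\bZ(\bv)$ is the closure of $\bZ_0(\bv)$ in $X$. We do not use the charts of \cite{FHN2}. A map acting on one factor acts either inside $\alpha$ or inside $\alpha^c$, so that
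\begin{equation}\label{tangent}
M\bv\in\bZ(\bv)\qquad\text{for all }\bv\in\bV_D,\ j\in D,\ M\in\cA_j.
\end{equation}
Each space in the intersection is the tangent space of a manifold of matrices of fixed rank, so it contains the velocities of curves in $\FT_\rr$. The next lemma gives the converse. It is needed only for the existence of solutions, and part (b) uses the truncation of Grasedyck \cite{Grasedyck}.

\begin{lemma}\label{tang}
Assume (H1) and let $\bv\in\FT_\rr$.
\begin{enumerate}
\item[(a)] Fix inner products on the $V_j$, and let $\id-Q_\alpha$ be the orthogonal projection of $\bV_D$ onto $U_\alpha^{\min}(\bv)\otimes\bV_{\alpha^c}$. Then $P_\bv:=\prod_{\alpha\in T_D^*}(\id-Q_\alpha Q_{\alpha^c})$ is the orthogonal projection onto $\bZ_0(\bv)$.
\item[(b)] For each $\bz\in\bZ_0(\bv)$ there is a smooth curve $c$ in $\FT_\rr$, defined near $0$, with $c(0)=\bv$ and $\dot c(0)=\bz$, such that $(h,\bx)\mapsto\dist(\bx,\bZ(c(h)))$ is continuous.
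\end{enumerate}
\end{lemma}

\begin{proof}
(a) The space $\bZ_0(\bv)$ is the common kernel of the orthogonal projections $Q_\alpha Q_{\alpha^c}$, so it suffices to show that they commute. Two vertices are nested or disjoint. After exchanging them or replacing one by its complement, we may assume $\beta\subset\alpha$. By \eqref{nested}, $Q_\beta Q_\alpha=Q_\beta$ and $Q_{\beta^c}Q_{\alpha^c}=Q_{\alpha^c}$. Thus $(Q_\beta Q_{\beta^c})(Q_\alpha Q_{\alpha^c})=Q_\beta Q_{\alpha^c}$. This operator is symmetric, which gives the commutation.

(b) Choose finite-dimensional $W_j\subset V_j$ with $\bv,\bz\in\bigotimes_jW_j$, a basis $(w_{j,i})_i$ of $W_j$, and dual functionals $\varphi_{j,i}\in\Phi_j$. Give $V_j$ an inner product, not necessarily continuous, for which this basis is orthonormal and orthogonal to $\bigcap_i\ker\varphi_{j,i}$. Let $E_\alpha(h)$ project onto the $r_\alpha$ leading left singular vectors of $\bv+h\bz\in\bV_\alpha\otimes\bV_{\alpha^c}$. It is smooth for small $h$, and $(\id-E_\alpha(h))(\bv+h\bz)=O(h^2)$ because $\bz$ is tangent to the matrices of rank $r_\alpha$.

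Define $c(h)$ by applying all the $E_\alpha(h)$ to $\bv+h\bz$, fathers before sons. Then $c(h)=\bv+h\bz+O(h^2)$. The projections applied after $E_\alpha(h)$ act inside $\alpha$ or inside $\alpha^c$, so $c(h)\in\FT_{\le\rr}$. By lower semicontinuity of the ranks, $c(h)\in\FT_\rr$ for small $h$. Finally, $P_{c(h)}$ is a polynomial in the maps $w_{j,i}\varphi_{j,i'}(\cdot)\in\cA_j$ with coefficients continuous in $h$. It therefore extends to a norm-continuous family of bounded projections of $X$ onto $\bZ(c(h))$, which implies the last assertion.
\end{proof}

\section{The set of Dirac--Frenkel curves in tree-based format}\label{sec:curves}

In a general Banach space the distance in \eqref{DF} need not be attained, so we allow a tolerance.

\begin{definition}
Let $\eta\ge0$. An \emph{$\eta$-Dirac--Frenkel curve} on $[s,t']$ is a map $\bv:[s,t']\to\bV_D$ that is a primitive of a Bochner integrable function $\dot\bv$ with values in $X$, and such that for almost every $t$
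$$
\|\dot\bv(t)-\bF(t,\bv(t))\|\le\dist\big(\bF(t,\bv(t)),\bZ(\bv(t))\big)+\eta .
$$
\end{definition}

Solutions of \eqref{DF} correspond to $\eta=0$. The rank may vary along the curve, so that a solution which reaches the boundary of $\FT_\rr$ can be continued with smaller ranks.

\begin{proposition}\label{exist}
Assume that (H1) holds, that the sets $\FT_{\le\rr}$ are closed, and that $\bF:\mathbb R\times X\to X$ is continuous and locally Lipschitz in the second variable. For every $\bv_0\in\FT_{\le\rr}$ and $\eta>0$ there is a curve $\bv:[0,t^*)\to\FT_{\le\rr}$ with $\bv(0)=\bv_0$, which is an $\eta$-Dirac--Frenkel curve on compact subintervals, and such that $t^*=\infty$ or $\bF(t,\bv(t))$ is unbounded on $[0,t^*)$. If $X$ is the Hilbert tensor product of Hilbert spaces $V_j$, we can take $\eta=0$ and $\dot\bv=P_\bv\bF(t,\bv)$.
\end{proposition}

\begin{proof}
We first construct a local curve from any $(s,\bv)$ with $\bv\in\FT_{\mathfrak s}$ and $\mathfrak s\le\rr$. Choose $\bz\in\bZ_0(\bv)$ with $\|\bz-\bF(s,\bv)\|<\dist(\bF(s,\bv),\bZ(\bv))+\eta$. By Lemma~\ref{tang}(b), the strict inequality persists for a short time along $t\mapsto c(t-s)$.

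In the Hilbert case we use Martin's theorem \cite{Martin}: a continuous field $f$ on a locally closed set $\mathcal M$, locally Lipschitz in the state and satisfying $\dist(x+hf(t,x),\mathcal M)=o(h)$ at every point, has unique local solutions in $\mathcal M$. It applies to $\mathcal M=\FT_{\mathfrak s}$ and $f(t,\bv)=P_\bv\bF(t,\bv)$. Indeed, the projection onto the range of an operator of fixed finite rank is a locally Lipschitz function of the operator, and Lemma~\ref{tang} gives the rest.

Now take a maximal curve, by Zorn's lemma. Suppose that $t^*<\infty$ and that $\bF(t,\bv(t))$ is bounded. Then $\|\dot\bv\|\le2\|\bF(t,\bv)\|+\eta$ is bounded, so $\bv$ has a limit in $\FT_{\le\rr}$ at $t^*$ and can be continued, a contradiction.
\end{proof}

The next notion concerns the exact equation only. It involves neither a tree nor a rank.

\begin{definition}
A solution $\bu$ of $\dot\bu=\bF(t,\bu)$ is \emph{self-generating} on a compact interval $I$ if there is $\kappa<\infty$ such that, for all $s,t\in I$, each of the tensors $\dot\bu(t)$ and $\bu(s)$ can be written as $M\bu(t)$ with $M\in\cA_d$ and $\|M\|\le\kappa$.
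\end{definition}

\begin{lemma}\label{gronwall}
Let $\bu$ be self-generating on $I$ with constant $\kappa$. Then, for every tree and every $\rr$,
\begin{equation}\label{dists}
\dist(\bu(s),\FT_{\le\rr})\le\kappa\,\dist(\bu(t),\FT_{\le\rr})\qquad(s,t\in I).
\end{equation}
Let $\bv$ be an $\eta$-Dirac--Frenkel curve on $[s,t']\subset I$ along which $\|\bF(t,\bv(t))-\bF(t,\bu(t))\|\le L\|\bv(t)-\bu(t)\|$. Then, for $t\in[s,t']$,
\begin{align}
\dist\big(\bF(t,\bv(t)),\bZ(\bv(t))\big)&\le(L+\kappa)\|\bv(t)-\bu(t)\|,\label{defect}\\
\|\bv(t)-\bu(t)\|&\le e^{(2L+\kappa)(t-s)}\big(\|\bv(s)-\bu(s)\|+\eta(t-s)\big).\label{error}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{dists} holds because $\cA_d$ maps $\FT_{\le\rr}$ into itself. Fix $t$ and write $\bF(t,\bu)=M\bu$ with $\|M\|\le\kappa$. By \eqref{tangent}, the distance in \eqref{defect} is at most
$$
\|\bF(t,\bv)-M\bv\|\le\|\bF(t,\bv)-\bF(t,\bu)\|+\|M(\bu-\bv)\|\le(L+\kappa)\|\bv-\bu\|.
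$$
Hence $\|\dot\bv-\dot\bu\|\le(2L+\kappa)\|\bv-\bu\|+\eta$ almost everywhere, and Gronwall's lemma gives \eqref{error}.
\end{proof}

\begin{remark}\label{tube}\rm
If $\bF$ is locally Lipschitz on $\mathbb R\times X$, compactness of $I$ gives $\rho,L>0$ such that $\|\bF(t,\bx)-\bF(t,\bu(t))\|\le L\|\bx-\bu(t)\|$ whenever $\|\bx-\bu(t)\|\le\rho$. By a continuity argument, \eqref{error} then holds for every $\eta$-Dirac--Frenkel curve for which $\|\bv(s)-\bu(s)\|+\eta$ lies below a threshold depending only on $\rho$, $L$, $\kappa$ and $I$.
\end{remark}

\section{The set of self-generating solutions}\label{sec:self}

In this section we show that self-generating solutions are locally dense. The length of the time interval does not depend on how closely a given initial value is approximated, and this will be essential in Section~\ref{sec:conv}. Smoothness always refers to real Fr\'echet derivatives.

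The first step is to store a whole curve in a single tensor. The device resembles Rolewicz's construction of a vector with dense orbit for a backward shift \cite{Rolewicz}.

\begin{lemma}\label{code}
Assume (H2). There is an integer $k$ with the following property. For every compact interval $I_0$ of positive length there are a bounded linear map $\mathcal S:C^k(I_0;X)\to X$ and a continuous map $N:I_0\to\cA_d$ such that
$$
N(t)\,\mathcal Sg=g(t)\qquad\text{for all }g\in C^k(I_0;X)\text{ and }t\in I_0.
$$
\end{lemma}

\begin{proof}
To an integer $n\ge0$ associate the word $i_1\cdots i_l$ obtained by writing each binary digit of $n$ twice and appending $01$. None of these words is a prefix of another, and $l\le2\log_2(n+1)+4$. Put $S_n=A_{i_1}\cdots A_{i_l}$ and $R_n=B_{i_l}\cdots B_{i_1}$. Then
$$
R_nS_{n'}=\delta_{nn'}\,\id,\qquad\|S_n\|+\|R_n\|\le C(1+n)^q
$$
for some constant $C$ and some integer $q\ge0$. Let $k=2q+4$.

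Expand $g\in C^k(I_0;X)$ in the Chebyshev polynomials $\phi_n$ of $I_0$, normalised by $\max_{I_0}|\phi_n|=1$. This is a Fourier cosine series after a smooth substitution, so $k$ integrations by parts give
$$
g=\sum_{n\ge0}\phi_n\,c_n(g),\qquad\|c_n(g)\|\le C'(1+n)^{-k}\|g\|_{C^k}.
$$
Define
$$
\mathcal Sg=\sum_{n\ge0}(1+n)^{q+2}S_nc_n(g),\qquad N(t)=\sum_{n\ge0}(1+n)^{-q-2}\phi_n(t)R_n .
$$
The terms of both series are $O((1+n)^{-2})$, and $N(t)\mathcal Sg=\sum_n\phi_n(t)c_n(g)=g(t)$.
\end{proof}

The second step is a general position statement for algebraic tensors.

\begin{lemma}\label{position}
Assume (H1). Let $I$ be a compact interval and let $\Pi:I\to\cA_d$ be continuous. Suppose that every $\Pi(t)$ is the identity on a fixed closed infinite-dimensional subspace $W\subset V_d$. Then the tensors $\ba\in\bV_D$ for which there is a bounded family $K(t)\in\cA_d$ with $K(t)\Pi(t)\ba=\ba$ for all $t\in I$ are dense in $X$.
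\end{lemma}

\begin{proof}
Let $\ba=\sum_{i=1}^n\mathbf y_i\otimes b_i$ with $\mathbf y_i\in\bV_{D\setminus\{d\}}$ and $b_i\in V_d$. We first perturb the $b_i$, as little as we wish, so that $\Pi(t)b_1,\ldots,\Pi(t)b_n$ are linearly independent for every $t\in I$. Suppose this has been done for $b_1,\ldots,b_{i-1}$. The set
$$
\Gamma=\Big\{\sum_{j<i}c_j\Pi(t)b_j-\Pi(t)b_i:\ t\in I,\ c_j\in\mathbb K\Big\}
$$
is a countable union of compact sets. By Baire's theorem it contains no ball of $W$, so there are arbitrarily small $w\in W\setminus\Gamma$. Since $\Pi(t)(b_i+w)=\Pi(t)b_i+w$, replacing $b_i$ by $b_i+w$ completes the induction step.

Given $t_1\in I$, choose $\varphi_1,\ldots,\varphi_n\in\Phi_d$ with $\varphi_i(\Pi(t_1)b_j)=\delta_{ij}$. For $t$ near $t_1$ the matrix $(\varphi_i(\Pi(t)b_j))$ has a bounded inverse $(\gamma_{ij}(t))$. The map $K(t)=\sum_{i,j}\gamma_{ij}(t)\,b_i\,\varphi_j(\cdot)$ belongs to $\cA_d$ and sends $\Pi(t)b_l$ to $b_l$ for all $l$. Finitely many such neighbourhoods cover $I$, and the lemma follows.
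\end{proof}

\begin{theorem}\label{local}
Assume (H1) and (H2), and let $\bF:\mathbb R\times X\to X$ be of class $\mathcal C^\infty$. For each $(t_0,\bx_0)$ there are $\tau>0$ and an open ball $\mathcal B$ centred at $\bx_0$ with the following properties. For every $\bx\in\mathcal B$ the solution $\bu_\bx$ with $\bu_\bx(t_0)=\bx$ exists on $I=[t_0-\tau,t_0+\tau]$. For a dense set of $\bx\in\mathcal B$ it is self-generating on $I$.
\end{theorem}

\begin{proof}
Let $k$ be as in Lemma~\ref{code}. Put $\bF_0=\bF$ and $\bF_{i+1}=\partial_t\bF_i+(D_\bx\bF_i)\bF$, so that $\partial_t^{i+1}\bu=\bF_i(t,\bu)$ along solutions. The maps $\bF_0,\ldots,\bF_k$ are bounded and Lipschitz on a neighbourhood of $(t_0,\bx_0)$. Choose $\mathcal B$ and $I_0=[t_0-\tau_0,t_0+\tau_0]$ so small that the graphs over $I_0$ of all $\bu_\bx$, $\bx\in\mathcal B$, lie in this neighbourhood. Then $\bx\mapsto\dot\bu_\bx$ is Lipschitz from $\mathcal B$ to $C^k(I_0;X)$. By Lemma~\ref{code}, the map $\Psi(\bx):=\mathcal S\dot\bu_\bx$ is Lipschitz from $\mathcal B$ to $X$, and
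\begin{equation}\label{decode}
\dot\bu_\bx(t)=N(t)\Psi(\bx).
\end{equation}

Fix $\lambda>0$ such that $\lambda A_0\Psi$ has Lipschitz constant at most $\frac12$. By the contraction principle,
$$
\Theta(\bx):=\bx-\lambda A_0\Psi(\bx)
$$
is a homeomorphism of $\mathcal B$ onto an open subset of $X$. Integrating \eqref{decode} we obtain
\begin{equation}\label{split}
\bu_\bx(t)=\Theta(\bx)+J(t)\Psi(\bx),\qquad J(t):=\lambda A_0+\int_{t_0}^tN(s)\,ds\in\cA_d .
\end{equation}
Observe that $J(t)$ does not depend on $\bx$. Since $B_0J(t_0)=\lambda\,\id$, there is $\tau\in(0,\tau_0]$ such that $B_0J(t)$ is invertible in $\cA_d$ for $t\in I=[t_0-\tau,t_0+\tau]$. Put
$$
J^-(t)=(B_0J(t))^{-1}B_0,\qquad\Pi(t)=\id-J(t)J^-(t).
$$
These maps are continuous in $t$ and satisfy $J^-J=\id$ and $\Pi J=0$. As $B_0A_1=0$, each $\Pi(t)$ is the identity on $W=A_1V_d$. This subspace is closed and infinite-dimensional, because $A_1$ has a left inverse.

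Let $\ba\in\Theta(\mathcal B)$ be one of the tensors given by Lemma~\ref{position}, and let $\bx=\Theta^{-1}(\ba)$. The points $\bx$ obtained in this way are dense in $\mathcal B$. Write $\bu=\bu_\bx$. By \eqref{split} we have $\Pi(t)\bu(t)=\Pi(t)\ba$, and therefore
$$
\ba=K(t)\Pi(t)\,\bu(t),\qquad\Psi(\bx)=J^-(t)\big(\id-K(t)\Pi(t)\big)\,\bu(t).
$$
Thus $\ba$ and $\Psi(\bx)$ are images of $\bu(t)$ under elements of $\cA_d$ that are bounded uniformly in $t\in I$. The same is then true of $\dot\bu(t)=N(t)\Psi(\bx)$ and of $\bu(s)=\ba+J(s)\Psi(\bx)$. This proves the theorem.
\end{proof}

\section{The convergence of the Dirac--Frenkel variational principle}\label{sec:conv}

\subsection{Smooth vector fields in tensor Banach spaces}

Let $\bF$ be of class $\mathcal C^\infty$ and fix a tree. For $T>0$ let $\Omega_T$ be the open set of $\bu_0\in X$ for which the solution of \eqref{ode} exists on $[0,T]$.

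\begin{definition}\label{stable}
A solution $\bu$ is \emph{stable} on $[s,t]$ if for every $\varepsilon>0$ there is $\delta>0$ such that every $\eta$-Dirac--Frenkel curve $\bv$ on an interval $[s,t']\subset[s,t]$ satisfies
\begin{equation}\label{impl}
\|\bv(s)-\bu(s)\|+\eta<\delta\quad\Longrightarrow\quad\max_{[s,t']}\|\bv-\bu\|\le\varepsilon .
\end{equation}
For $0\le s<t\le T$ we denote by $\mathcal G_T[s,t]$ the set of $\bu_0\in\Omega_T$ whose solution is stable on $[s,t]$.
\end{definition}

The use of Baire's theorem below is in the tradition of generic existence and uniqueness results for differential equations, such as \cite{LY}.

\begin{lemma}\label{gdelta}
The set $\mathcal G_T[s,t]$ is a countable intersection of open sets. For $s<t<t_1\le T$ we have $\mathcal G_T[s,t]\cap\mathcal G_T[t,t_1]\subset\mathcal G_T[s,t_1]$.
\end{lemma}

\begin{proof}
Let $\mathcal O_n$ be the set of $\bu_0\in\Omega_T$ for which \eqref{impl} holds with some $\delta>0$ and some $\varepsilon<1/n$. Then $\mathcal G_T[s,t]=\bigcap_n\mathcal O_n$. Let $\bu_0\in\mathcal O_n$. If $\bu_0'$ is close to $\bu_0$, then $\theta:=\max_{[0,T]}\|\bu'-\bu\|<\min(\delta/2,1/n-\varepsilon)$. Hence \eqref{impl} holds for $\bu'$ with $\delta/2$ and $\varepsilon+\theta<1/n$, so $\mathcal O_n$ is open.

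For the second assertion, let $\delta_2\le\varepsilon$ correspond to $\varepsilon$ on $[t,t_1]$, and let $\delta_1\le\delta_2/2$ correspond to $\delta_2/2$ on $[s,t]$. Restrictions of $\eta$-Dirac--Frenkel curves are again such curves, so $\delta_1$ corresponds to $\varepsilon$ on $[s,t_1]$.
\end{proof}

\begin{theorem}\label{main}
Assume that $X$ satisfies (H1) and (H2) and that $\bF:\mathbb R\times X\to X$ is of class $\mathcal C^\infty$.
\begin{enumerate}
\item[(a)] There is a meagre set $\mathcal N\subset X$ with the following property. Let $\bu_0\notin\mathcal N$ and let the solution $\bu$ of \eqref{ode} exist on $[0,T]$. Then $\bu$ is stable on $[0,T]$ for every tree. In particular, if $\bv_n$ are $\eta_n$-Dirac--Frenkel curves on $[0,T]$, of arbitrary ranks, with $\bv_n(0)\to\bu_0$ and $\eta_n\to0$, then
$$
\max_{0\le t\le T}\|\bv_n(t)-\bu(t)\|\longrightarrow0 .
$$
\item[(b)] Every point of $X$ has a neighbourhood $\mathcal B$ and a time $\tau>0$ such that, for each $\bu_0$ in a dense subset of $\mathcal B$, there are $C,\delta>0$, independent of the tree and of the ranks, with the following property. Every $\eta$-Dirac--Frenkel curve on $[0,t']\subset[0,\tau]$ with $e_0:=\|\bv(0)-\bu_0\|+\eta<\delta$ satisfies $\|\bv(t)-\bu(t)\|\le Ce_0$. If in addition $e_0\le2\dist(\bu_0,\FT_{\le\rr})$, then
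$$
\|\bv(t)-\bu(t)\|\le C\,\dist(\bu(t),\FT_{\le\rr})\qquad(0\le t\le t').
$$
\end{enumerate}
If the sets $\FT_{\le\rr}$ are closed, then the curves of Proposition~\ref{exist} exist on all of $[0,T]$ in (a), and on all of $[0,\tau]$ in (b), once $\|\bv(0)-\bu_0\|+\eta$ is small enough.
\end{theorem}

\begin{proof}
Part (b) follows from Theorem~\ref{local} with $t_0=0$, Lemma~\ref{gronwall} and Remark~\ref{tube}. The last two also show that a solution which is self-generating on $I$ is stable on every subinterval of $I$.

To prove (a), fix a tree and $T>0$. We claim that $\mathcal G_T[0,T]$ is dense in $\Omega_T$. Take $\bu_0^*\in\Omega_T$, with solution $\bu^*$, and apply Theorem~\ref{local} at each point $(t,\bu^*(t))$, $0\le t\le T$. By compactness there are a partition $0=s_0<\cdots<s_l=T$ and times $t_i\in[0,T]$, with associated intervals $I_i$ and balls $\mathcal B_i\ni\bu^*(t_i)$, such that $[s_{i-1},s_i]\subset I_i$. Let $\mathcal U\subset\Omega_T$ be an open neighbourhood of $\bu_0^*$ on which $\bu(t_i)\in\mathcal B_i$ for all $i$.

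The flow map $\bu_0\mapsto\bu(t_i)$ is a homeomorphism of $\mathcal U$ onto an open subset of $\mathcal B_i$. By Theorem~\ref{local}, each $\mathcal G_T[s_{i-1},s_i]$ is therefore dense in $\mathcal U$. By Lemma~\ref{gdelta} and Baire's theorem, the intersection of these $l$ sets is dense in $\mathcal U$ and is contained in $\mathcal G_T[0,T]$. This proves the claim.

It follows from Lemma~\ref{gdelta} that $\Omega_T\setminus\mathcal G_T[0,T]$ is meagre. Let $\mathcal N$ be the union of these sets over all rational $T>0$ and over the finitely many trees. A solution that exists on $[0,T]$ exists up to a larger rational time, so (a) holds.

Finally, $\bF$ is bounded on a tube around the graph of $\bu$. By stability, the curves of Proposition~\ref{exist} stay in this tube if $\|\bv(0)-\bu_0\|+\eta$ is small. Hence $t^*$ lies beyond the end of the interval.
\end{proof}

The theorem applies to all bounded linear operators and all continuous polynomial maps on the spaces of Example~\ref{spaces}, and to smooth pointwise nonlinearities on $C([0,1]^d)$. No tensor structure of $\bF$ is required. It also gives information about exceptional initial values.

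\begin{corollary}
Under the assumptions of Theorem~\ref{main}, let $\bu$ be any solution on $[0,T]$ and let $\varepsilon>0$. There are $\bv_0\in\bV_D$ with $\|\bv_0-\bu(0)\|<\varepsilon$ and $\delta>0$ such that every $\eta$-Dirac--Frenkel curve on $[0,t']\subset[0,T]$ with $\|\bv(0)-\bv_0\|+\eta<\delta$ stays within $\varepsilon$ of $\bu$.
\end{corollary}

\begin{proof}
Choose a solution $\bu'$ with $\bu'(0)\notin\mathcal N$ and $\max_{[0,T]}\|\bu'-\bu\|<\varepsilon/2$. Let $2\delta\le\varepsilon$ correspond to $\varepsilon/2$ in \eqref{impl} for $\bu'$, and take $\bv_0\in\bV_D$ with $\|\bv_0-\bu'(0)\|<\delta$.
\end{proof}

\begin{remark}\rm
The proof of Theorem~\ref{main}(a) uses the tangent spaces only through \eqref{tangent} for $j=d$. It remains valid if $\bZ(\bv)$ is replaced by any set containing $\{M\bv:M\in\cA_d\}$. Hence it also applies to Dirac--Frenkel curves in the canonical format and in tensor networks with loops, as long as these curves exist.
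\end{remark}

It is known that the principle can fail when the vector field is orthogonal to the tangent spaces, see \cite{BDS} and the references there. One might hope to replace the exceptional set by the condition that the minimal subspaces of $\bu(t)$ be dense for all $t$. The next example shows that this condition is not sufficient.

\begin{example}\label{hotel}\rm
Let $X$ be the real Hilbert tensor product of two copies of $\ell^2$, identified with the Hilbert--Schmidt operators, and let $(e_k)_{k\ge1}$ be the standard basis. Take $\theta\in\mathcal C^\infty(\mathbb R)$ with $\theta=0$ on $(-\infty,1]$ and $\theta=\pi/2$ on $[2,\infty)$, and put
$$
p_k(t)=\cos\theta(2^kt)\,e_k+\sin\theta(2^kt)\,e_{k+1}.
$$
For $t\in[2^{-j},2^{1-j}]$ we have $p_k=e_k$ if $k<j$ and $p_k=e_{k+1}$ if $k>j$. Thus the $p_k(t)$ are orthonormal. For $t>0$ their orthogonal complement is a line, and this line contains every $\dot p_k(t)$. Let $\mathbf q(t)\in X$ be the orthogonal projection onto it. It is smooth for $t>0$, and its $n$th derivative is $O(t^{-n})$. Hence
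$$
\bu(t)=\sum_{k\ge1}e^{-k^2}p_k(t)\otimes p_k(t)+\int_0^{\max(t,0)}e^{-1/s}\,\mathbf q(s)\,ds
$$
is a $\mathcal C^\infty$ curve in $X$, and it solves \eqref{ode} with $\bF(t,\bx):=\dot\bu(t)$. Each $\bu(t)$ is a positive injective operator. Indeed, for $t>0$ the quadratic form of the first term vanishes only on the range of $\mathbf q(t)$, where that of the second term is positive definite. So both minimal subspaces of $\bu(t)$ are dense.

Let $\bv_r(t)=\sum_{k\le r}e^{-k^2}p_k(t)\otimes p_k(t)$ and $U=\operatorname{span}\{p_1(t),\ldots,p_r(t)\}$. Then $\bv_r(0)$ is the best approximation of $\bu(0)$ of rank $r$, the velocity $\dot\bv_r$ is tangent, and $\dot\bu-\dot\bv_r$ lies in the closure of $U^\perp\otimes U^\perp$. Thus $\bv_r$ solves \eqref{DF}, with constant rank $r$. However, for every $t>0$,
$$
\lim_{r\to\infty}\big(\bu(t)-\bv_r(t)\big)=\int_0^te^{-1/s}\,\mathbf q(s)\,ds\ne0 .
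$$
\end{example}

\subsection{On the nonlinear Schr\"odinger equation}

We now take $V_j=L^2(\mathbb T)$ and $X=L^2(\mathbb T^d)$, with $\mathbb T=\mathbb R/2\pi\mathbb Z$ and normalised measure, and consider
\begin{equation}\label{schr}
i\partial_t\psi=-\Delta\psi+g(\psi),
\end{equation}
where $g$ is a polynomial in $\psi$ and $\bar\psi$ with coefficients in $\mathcal C^\infty(\mathbb T^d)$. An example is the Gross--Pitaevskii nonlinearity $g(\psi)=V\psi\pm|\psi|^2\psi$. Theorem~\ref{main} does not apply, because $\Delta$ is unbounded.

The operator $e^{it\Delta}$ is a tensor product of unitary maps, so it preserves ranks and carries tangent spaces onto tangent spaces. As usual, we formulate the Dirac--Frenkel principle for $\bu=e^{-it\Delta}\psi$, which solves \eqref{ode} with
$$
\bF(t,\bu)=-ie^{-it\Delta}g(e^{it\Delta}\bu).
$$
Fix an integer $m>d/2$. On $H^s(\mathbb T^d)$ we use the norm $\|f\|_s^2=\sum_{\nu\in\mathbb Z^d}\sum_j(1+|\nu_j|)^{2s}|\hat f(\nu)|^2$, while $\|\cdot\|$ and $\dist$ refer to $L^2$. The following facts are standard consequences of the Sobolev product estimates. On bounded subsets of $H^m$, the map $\bF(t,\cdot)$ is Lipschitz both for $\|\cdot\|_m$ and for $\|\cdot\|$, uniformly in $t$. Solutions in $H^m$ exist locally and depend in a locally Lipschitz way on the datum. Higher Sobolev regularity persists as long as the solution exists in $H^m$.

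By a \emph{Dirac--Frenkel solution} we mean a curve $\bv\in C([0,t'];H^m)$ with values in $\bV_D$ that satisfies $\dot\bv=P_\bv\bF(t,\bv)$ in the integral sense, where $P_\bv$ is the orthogonal projection of $L^2$ onto $\bZ(\bv)$. To control $H^m$ norms we use the Fourier multipliers $\Lambda_\mu$ with symbols $\sum_j\min(1+|\nu_j|,\mu)^{2m}$, $\mu\ge1$. They are bounded and Laplacian-like, so $\Lambda_\mu\bv\in\bZ(\bv)$ by \eqref{tangent}. The fact that such operators may be used as test functions is well known in variational quantum dynamics \cite{Lubich}.

\begin{lemma}\label{hm}
Let $\bu\in C([0,T];H^{2m})$ be a self-generating solution. There are $C,\delta>0$ such that, for every tree and every $\bv_0\in\bV_D\cap H^m$ with $\|\bv_0-\bu_0\|_m<\delta$, a Dirac--Frenkel solution with $\bv(0)=\bv_0$ and ranks bounded by those of $\bv_0$ exists on $[0,T]$. Every Dirac--Frenkel solution starting at such a $\bv_0$ satisfies, for $t\le T$,
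$$
\|\bv(t)-\bu(t)\|\le C\|\bv_0-\bu_0\|,\qquad\|\bv(t)-\bu(t)\|_m^2\le C\|\bv_0-\bu_0\|_m .
$$
\end{lemma}

\begin{proof}
Put $\be=\bv-\bu$ and $\mathbf n=\bF(t,\bv)-\dot\bv$. As long as $\|\be\|_m\le1$, Lemma~\ref{gronwall} gives $\|\be\|+\|\mathbf n\|\le C\|\be(0)\|$. Since $\mathbf n$ is orthogonal to $\Lambda_\mu\bv$,
\begin{align*}
\frac12\frac d{dt}\langle\Lambda_\mu\be,\be\rangle&=\re\langle\bF(t,\bv)-\bF(t,\bu),\Lambda_\mu\be\rangle+\re\langle\mathbf n,\Lambda_\mu\bu\rangle\\
&\le C\|\be\|_m^2+C\|\be(0)\|\,\|\bu\|_{2m}.
\end{align*}
We integrate, let $\mu\to\infty$ and apply Gronwall's lemma. This gives the second estimate, and for small $\delta$ it shows that $\|\be\|_m$ never reaches $1$.

For existence, let $\mathcal R$ be the metric projection of $L^2$ onto the closed convex set $\{f:\|f\|_m\le\max_t\|\bu(t)\|_m+1\}$. The field $\tilde\bF(t,f)=\bF(t,\mathcal Rf)$ is continuous, Lipschitz on $L^2$, and bounded in $H^m$. Proposition~\ref{exist} gives a global solution of $\dot\bv=P_\bv\tilde\bF(t,\bv)$ starting at $\bv_0$. From $\frac d{dt}\langle\Lambda_\mu\bv,\bv\rangle=2\re\langle\tilde\bF(t,\bv),\Lambda_\mu\bv\rangle$ we see that $\langle\Lambda_\mu\bv,\bv\rangle^{1/2}$ is Lipschitz in $t$, uniformly in $\mu$. So $\|\bv\|_m$ is finite and continuous. As $\bv$ is continuous in $L^2$, it is continuous in $H^m$. It is a Dirac--Frenkel solution while $\|\be\|_m\le1$, hence on $[0,T]$.
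\end{proof}

For equation \eqref{schr} the fixed point argument can be replaced by an explicit construction, which works for long times. Write $x=(x',x_d)$, and put $\langle k\rangle=1+|k|$ for $k\in\mathbb Z^{d-1}$. Enumerate $\mathbb Z^{d-1}$ by non-decreasing length, and let $\pi(k)\in\{1,2,\ldots\}$ be the position of $k$, so that $\pi(k)\asymp\langle k\rangle^{d-1}$. With $\sigma=8md$ and an integer $n\ge1$, define
$$
l_k=n\,\pi(k)^4,\qquad z_n(x)=\sum_{k\in\mathbb Z^{d-1}}\langle k\rangle^{-\sigma}e^{i(k\cdot x'+l_kx_d)},\qquad\zeta_n=n^{-2m-1}z_n .
$$
These functions do not depend on the equation. Since $2\sigma>16m(d-1)+d-1$ and $\langle k\rangle\le C\pi(k)$, we have
\begin{equation}\label{small}
\|\zeta_n\|_{2m}\le\frac Cn,\qquad\sum_k\frac{\langle k\rangle^2}{l_k}\le\frac Cn .
\end{equation}

We measure functions in a weighted injective norm. For $f\in L^2(\mathbb T^d)$ let $\mathsf W(f)$ be the matrix with entries $\langle k\rangle^\sigma\hat f(k,l)$, and let $[f]\in[0,\infty]$ be its norm as an operator from $\ell^2(\mathbb Z)$ to $\ell^2(\mathbb Z^{d-1})$. Define $[f]_\mu$ in the same way with the weight $\omega(k)=\min(\langle k\rangle,\mu)^\sigma$. Then $[\cdot]_\mu$ is continuous on $L^2$, and $[f]=\sup_\mu[f]_\mu$. These norms are invariant under $e^{it\Delta}$ and under complex conjugation. We also put $|f|_1=\sum_\nu|\hat f(\nu)|$, which is an algebra norm with $|f|_1\le C\|f\|_m$.

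\begin{lemma}\label{products}
For $b\in\mathcal C^\infty(\mathbb T^d)$, $f,h\in H^m$ and $\mu\ge1$,
$$
[bf]_\mu\le\Big(\sum_{k,l}\langle k\rangle^\sigma|\hat b(k,l)|\Big)[f]_\mu,\qquad[fh]_\mu\le2^\sigma\big(|f|_1[h]_\mu+|h|_1[f]_\mu\big).
$$
\end{lemma}

\begin{proof}
Multiplication by $e_{k,l}=e^{i(k\cdot x'+lx_d)}$ shifts the rows of the coefficient matrix by $k$ and its columns by $l$. The first estimate follows from $\omega(k+k')\le\langle k\rangle^\sigma\omega(k')$. For the second, let $h_{\ge\rho}$ and $f_{>\rho}$ be obtained by keeping the rows with $|k'|\ge\rho$, respectively $|k'|>\rho$. Then
$$
fh=\sum_{k,l}\hat f(k,l)\,e_{k,l}\,h_{\ge|k|}+\sum_{k,l}\hat h(k,l)\,e_{k,l}\,f_{>|k|}.
$$
Deleting rows does not increase $[\cdot]_\mu$, and $\omega(k+k')\le2^\sigma\omega(k')$ when $|k|\le|k'|$.
\end{proof}

\begin{proposition}\label{pad}
Let $a\in\mathcal C^\infty(\mathbb T^d)$, and assume that the solution of \eqref{schr} with datum $a$ exists in $H^m$ on $[0,T]$. For all large $n$, the solution $\bu$ with $\bu_0=a+\zeta_n$ belongs to $C([0,T];H^{2m})$ and is self-generating on $[0,T]$.
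\end{proposition}

\begin{proof}
In Steps 1 to 3 the constants do not depend on $n$, $\mu$ or $t\in[0,T]$. Let $\tilde\psi$ and $\psi$ be the solutions of \eqref{schr} with data $a$ and $a+\zeta_n$. The first is smooth in $(t,x)$. By \eqref{small}, for large $n$ the second exists on $[0,T]$, lies in $C([0,T];H^{2m})$, and satisfies $|\psi-\tilde\psi|_1\le C/n$.

\emph{Step 1: linearisation.} Put $\varepsilon=n^{-2m-1}$ and $\xi=(\psi-\tilde\psi)/\varepsilon$. Then
$$
g(\psi)-g(\tilde\psi)=\varepsilon\,(b_1\xi+b_2\bar\xi+\varrho),\qquad\varrho=\sum_{j+j'\ge2}\varepsilon^{j+j'-1}b_{jj'}\,\xi^j\bar\xi^{\,j'},
$$
where the sum is finite and the coefficients are smooth in $(t,x)$ and independent of $n$. Since $|\varepsilon\xi|_1\le C/n$, Lemma~\ref{products} gives $[\varrho]_\mu\le Cn^{-1}[\xi]_\mu$. We have $[z_n]=1$ and
$$
\xi(t)=e^{it\Delta}z_n-i\int_0^te^{i(t-s)\Delta}(b_1\xi+b_2\bar\xi+\varrho)\,ds .
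$$
Gronwall's lemma for $[\xi]_\mu$, followed by $\mu\to\infty$, yields
\begin{equation}\label{xibound}
[\xi]\le C,\qquad[\varrho]\le C/n,\qquad[\psi]+[g(\psi)]\le C .
\end{equation}

\emph{Step 2: averaging in the last variable.} Write $b_j=\sum_{p\in\mathbb Z}b_{j,p}(t,x')e^{ipx_d}$ for $j=1,2$. Let $U(t)$ be the propagator of the linear equation $i\partial_t\phi=-\Delta'\phi+b_{1,0}\phi$ on $\mathbb T^{d-1}$. On each Sobolev space, $U(t)$ and $U(t)^{-1}$ are bounded uniformly in $t$. We give $H^\sigma(\mathbb T^{d-1})$ the norm with weight $\langle k\rangle^\sigma$, and put
$$
\phi_k(t)=\langle k\rangle^{-\sigma}U(t)e^{ik\cdot x'},\qquad\xi_0(t)=\sum_k\phi_k(t)\otimes e^{-itl_k^2}e^{il_kx_d}.
$$
Then $\|\phi_k\|_{H^{\sigma+2}}+\|\dot\phi_k\|_{H^\sigma}\le C\langle k\rangle^2$, and $\xi_0$ solves $i\partial_t\xi_0=-\Delta\xi_0+b_{1,0}\xi_0$ with $\xi_0(0)=z_n$. The difference $\chi=\xi-\xi_0$ satisfies
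\begin{align}
\chi(t)&=-i\int_0^te^{i(t-s)\Delta}(b_1\chi+b_2\bar\chi+\varrho)\,ds-ie^{it\Delta}\mathcal I(t),\label{chi}\\
\mathcal I(t)&:=\int_0^te^{-is\Delta}\big((b_1-b_{1,0})\xi_0+b_2\bar\xi_0\big)\,ds .\nonumber
\end{align}
Expanding in $k$ and $p$, we write $\mathcal I(t)$ as a sum of elementary tensors
$$
\Big(\int_0^te^{is\beta}h(s)\,ds\Big)\otimes e^{i(p\pm l_k)x_d}.
$$
For the sign $+$ we have $p\ne0$, $\beta=p(2l_k+p)$ and $h=e^{-is\Delta'}(b_{1,p}\phi_k)$. For the sign $-$ we have $\beta=(p-l_k)^2+l_k^2$ and $h=e^{-is\Delta'}(b_{2,p}\bar\phi_k)$. In both cases
$$
\|h\|_{C^1([0,T];H^\sigma)}\le C(1+|p|)^{-3}\langle k\rangle^2,
$$
and $|\beta|\ge l_k$ unless $|p|>l_k$. We integrate by parts if $|p|\le l_k$ and use the trivial bound otherwise. The norm $[\cdot]$ of the elementary tensor is the $H^\sigma$ norm of its first factor, so it is at most $C(1+|p|)^{-2}\langle k\rangle^2/l_k$. By \eqref{small}, $[\mathcal I(t)]\le C/n$. Gronwall's lemma applied to \eqref{chi}, again for $[\cdot]_\mu$, gives $[\chi]\le C/n$.

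\emph{Step 3: a right inverse.} Let $E:\ell^2(\mathbb Z^{d-1})\to\ell^2(\mathbb Z)$ be the isometry that sends the basis vector of index $k$ to that of index $l_k$. Then
$$
\varepsilon^{-1}\mathsf W(\psi)E=\mathsf W(\xi_0)E+\mathsf W(\chi)E+\varepsilon^{-1}\mathsf W(\tilde\psi)E .
$$
The first term is the matrix of $U(t)$ in the orthonormal basis $\langle k\rangle^{-\sigma}e^{ik\cdot x'}$ of $H^\sigma$, multiplied by a diagonal unitary matrix. It is invertible, and its inverse has norm at most $C$. The second term is $O(1/n)$ by Step~2. The third involves only Fourier coefficients of the smooth function $\tilde\psi$ with $l\ge n$, so it is $O(1/n)$ as well. Hence, for large $n$, the operator $\mathsf W(\psi(t))$ has a right inverse of norm at most $C/\varepsilon$. So does $\mathsf W(\bu(t))$, which differs from it by diagonal unitary factors. Denote this right inverse by $\mathsf C(t)$.

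\emph{Step 4: factorisation.} We conclude as in Douglas's lemma \cite{Douglas}. Let $[f]<\infty$, and let $M$ be the operator on $L^2(\mathbb T)$ whose matrix is the transpose of $\mathsf C(t)\mathsf W(f)$. Then $\mathsf W(M\bu(t))=\mathsf W(\bu(t))\mathsf C(t)\mathsf W(f)=\mathsf W(f)$. Thus $f=M\bu(t)$ and $\|M\|\le C[f]/\varepsilon$. By \eqref{xibound}, this applies with a uniform bound to $f=\dot\bu(t)$ and to $f=\bu(s)$.
\end{proof}

\begin{theorem}\label{nls}
Consider \eqref{schr} on $\mathbb T^d$, $d\ge2$, where $g$ is a polynomial in $\psi,\bar\psi$ with smooth coefficients. Let $m>d/2$ be an integer and let $T_D$ be any dimension partition tree.
\begin{enumerate}
\item[(a)] Let $a\in\mathcal C^\infty(\mathbb T^d)$ be a datum whose solution exists in $H^m$ on $[0,T]$, and let $\bu_0=a+\zeta_n$ with $n$ large enough. There are $C$ and $r_0$ such that the following holds whenever $r_\alpha\ge r_0$ for all $\alpha\in T_D^*$. From every best $L^2$ approximation of $\bu_0$ in $\FT_{\le\rr}$ there starts a Dirac--Frenkel solution $\bv_\rr:[0,T]\to\FT_{\le\rr}$, and every such solution satisfies
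$$
\|\bv_\rr(t)-\bu(t)\|\le C\,\dist(\bu(t),\FT_{\le\rr})\qquad(0\le t\le T).
$$
\item[(b)] There is a meagre set $\mathcal N\subset H^m$ with the following property. Let $\bu_0\notin\mathcal N$, and let the solution $\bu$ exist in $H^m$ on $[0,T]$. Then Dirac--Frenkel solutions on $[0,T]$ whose initial values tend to $\bu_0$ in $H^m$ tend to $\bu$ in $C([0,T];H^m)$. From every $\bv_0\in\FT_{\le\rr}\cap H^m$ close enough to $\bu_0$ in $H^m$ there starts a Dirac--Frenkel solution $[0,T]\to\FT_{\le\rr}$. This applies in particular to best $L^2$ approximations of $\bu_0$ as $\min_\alpha r_\alpha\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bu_0\in H^m$, and let $\bv_0$ be a best $L^2$ approximation of $\bu_0$ in $\FT_{\le\rr}$. Since $e^{h\Lambda_\mu}$ preserves $\FT_{\le\rr}$ for real $h$, we have $\re\langle\bu_0-\bv_0,\Lambda_\mu\bv_0\rangle=0$. The Cauchy--Schwarz inequality and the limit $\mu\to\infty$ give $\|\bv_0\|_m\le\|\bu_0\|_m$. As $\min_\alpha r_\alpha\to\infty$, the tensors $\bv_0$ tend to $\bu_0$ in $L^2$. By this bound they converge in $H^m$ as well. Part (a) now follows from Proposition~\ref{pad}, Lemma~\ref{hm} and \eqref{dists}.

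For (b), read Definition~\ref{stable} with the norm of $H^m$, with Dirac--Frenkel solutions, and with $\eta=0$. The first part of Lemma~\ref{gdelta} uses only continuous dependence on the datum. So the data that are stable on $[0,T]$ form a countable intersection of open subsets of the open set $\Omega_T\subset H^m$. They are dense in $\Omega_T$ by Proposition~\ref{pad}, Lemma~\ref{hm}, \eqref{small} and the density of smooth functions. We define $\mathcal N$ as in Theorem~\ref{main}. The truncation argument in the proof of Lemma~\ref{hm} gives existence on $[0,T]$, because stability keeps $\|\bv-\bu\|_m$ below $1$.
\end{proof}

\begin{remark}\rm
The constant in Theorem~\ref{nls}(a) is independent of the ranks, but our bound for it grows with $n$, so we obtain no quasi-optimality for the unperturbed datum $a$. We do not know whether Theorem~\ref{main}(a) holds for vector fields that are merely Lipschitz. Both proofs use that the flow is reversible, and they do not cover parabolic equations.
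\end{remark}

\end{document}
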